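# Ergodic Stochastic Optimization Without Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ergodic stochastic optimization allocates resources in response to a random state of unknown distribution in order to optimize long term averages. Ribeiro showed that stochastic dual descent is almost surely feasible and near optimal when the problem is convex in the averages and strictly feasible. We remove both hypotheses. For i.i.d. states with the same second moment bound, any compact constraint set and any upper semicontinuous utility, a modified algorithm makes the averages converge almost surely to a feasible point within a prescribed $\epsilon>0$ of the global optimum. The gap can be made zero if the problem is calm, which is weaker than being convex and strictly feasible. Both claims extend to stationary ergodic states with integrable production when a rate for their law of large numbers is supplied. For i.i.d. states, square integrable production and weakly concave functions on a convex set, the error is almost surely $O(\sqrt{\ln\ln t/t})$ for almost every linear perturbation of the problem. This order cannot be improved in general. Counterexamples valid for all causal policies show that integrability alone is not enough, that calmness cannot be dropped, and that "almost every" cannot be replaced by "every." The algorithm stores past states and solves global optimization problems at logarithmically many slots. We do not bound its computational cost.**

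***Index Terms*—Almost sure convergence, nonconvex optimization, opportunistic scheduling, resource allocation, stochastic network optimization.**

## I. Introduction

This paper studies problems in which a controller observes a random state $h(t)$, selects a resource allocation $p(t)$ and a consumption vector $x(t)$, and is judged by the ergodic limit of $x(t)$. The distribution of the state is unknown. Average consumption may not exceed average production, and the ergodic limit must satisfy further constraints and maximize a utility. We seek guarantees that hold with probability 1 and refer to the global optimum, with no convexity in either $p(t)$ or $x(t)$.

### A. Motivation and Context

In wireless scheduling the state collects fading gains, the allocation assigns tones and powers, and the ergodic limit is a vector of rates. The ergodic stochastic optimization (ESO) algorithm of Ribeiro [1] applies stochastic subgradient descent to the dual of this problem. By [1, Theorem 1], its ergodic limits are almost surely feasible, with an optimality gap proportional to the step size. Production may be nonconcave in the allocation. However, the utility must be concave, the constraints on the ergodic limit must be convex, and a strictly feasible point must exist. This excludes sigmoidal utilities for inelastic traffic [2], as well as the requirement that a user get either a minimum rate or nothing.

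The convex theory is well developed. The related drift-plus-penalty method has probability 1 guarantees, and its gap can be removed by varying its parameter over time [3]. With bounded increments and strict feasibility, it reaches accuracy $\varepsilon$ with high probability in $\varepsilon^{-2}$ slots, up to logarithms [4]. Bedi and Rajawat [5] give almost sure rates, with exponent arbitrarily close to $1/2$, for the random part of the error of constant step dual descent. Faster rates against the hindsight optimum are known for linear problems with a known horizon and a dual error bound [6].

Less is known without convexity. Neely [7] obtains a local optimum provided that a sequence generated by his algorithm converges. The closest general result we know is that of Wei and Neely [8]. For smooth utilities and linear constraints, they bound an expected stationarity measure at a randomly selected iterate. Global guarantees are available for special structures, such as concave costs of shortfalls [9]. The methods of [7] and [8] are much cheaper than ours, but they do not claim global optimality of the realized averages.

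A natural approach is to estimate the set of achievable averages, optimize over the estimate, and track the solution. The difficulty is that solutions of successive estimates can jump between distant points forever. Without convexity, an average of good points need not be good or even feasible. Our contributions are: (i) a choice of targets that converges without convexity or strict feasibility; (ii) exact global optimality under calmness; (iii) the optimal almost sure order of convergence for generic weakly concave problems; and (iv) impossibility results that delimit these claims.

Several ingredients are borrowed. Tracking is the max-weight rule [10], a form of Blackwell's approachability strategy [11]. Empirical models were used for network control in [12], and optimistic feasible sets in [13]. Our tolerances compare estimates across sample sizes in the manner of Lepski [14]. Our selection rule is the leftmost branch argument familiar from selection theorems. Calmness is due to Clarke [15]. Genericity under linear perturbations goes back to [16], and Lemma 5 is a weak form of Krylov's parabolic differentiability theorem [17]. The counterexamples adapt ideas from the theory of eventually correct tests [18], [19].

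### B. Organization and Results

Section II gives the algorithm and the main result, Theorem 1, on almost sure feasibility and global optimality. It also states the rate result, Theorem 2, and discusses a broadcast channel. Section III proves convergence and feasibility. Section IV proves optimality and the rate. Section V contains the impossibility results, and Section VI concludes. An estimate for empirical support functions is deferred to the Appendix.

*Notation:* Vector inequalities, $\liminf$ and the positive part $[\cdot]^+$ act componentwise. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\bar x(t):=(1/t)\sum_{u=1}^t x(u)$, with the same convention for other sequences. Constants in almost sure $O(\cdot)$ statements may depend on the problem and on the realization.

## II. Ergodic Stochastic Optimization With Targets

Allocating $p\in\mathcal P(h)$ in state $h$ produces $f_1(p;h)\in\mathbb R^n$. Let $\mathcal R$ be the closure of the set of $x$ such that $x\le\mathbb E[f_1(p;h)]$ for some randomized, state dependent allocation. The problem is

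$$P=\max\ f_0(x)\quad\text{s.t.}\quad x\in\mathcal R,\quad f_2(x)\ge0,\quad x\in\mathcal X. \tag{1}$$

This is the problem of [1], except that taking the closure may raise $P$. Throughout, $\mathcal X$ is compact, and $f_0$ and the components of $f_2$ are upper semicontinuous with values in $[-\infty,\infty)$. Hence $\mathcal C:=\{x\in\mathcal X:f_2(x)\ge0\}$ is compact. We assume that (1) is feasible with $P>-\infty$.

For each $h$, the function $f_1(\cdot;h)$ is bounded by a measurable $Y(h)<\infty$ in norm. For $\lambda\ge0$, the function $\lambda^Tf_1(\cdot;h)$ has a jointly measurable maximizer $p(h,\lambda)$. Write

$$y(h,\lambda):=f_1(p(h,\lambda);h),\qquad \sigma_h(\lambda):=\lambda^Ty(h,\lambda),\qquad \sigma(\lambda):=\mathbb E[\sigma_h(\lambda)].$$

The set $\mathcal R$ is closed and convex, and it contains every point below one of its points. Its support function is $\sigma$ on the nonnegative orthant and $+\infty$ elsewhere. With $\Lambda:=\{\lambda\ge0:\|\lambda\|\le1\}$, it follows that

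$$d(x):=\operatorname{dist}(x,\mathcal R)=\max_{\lambda\in\Lambda}\,[\lambda^Tx-\sigma(\lambda)]. \tag{2}$$

The empirical versions after $2^k$ slots are

$$\hat\sigma_k:=2^{-k}\sum_{u=1}^{2^k}\sigma_{h(u)},\qquad \hat d_k(x):=\max_{\lambda\in\Lambda}\,[\lambda^Tx-\hat\sigma_k(\lambda)]. \tag{3}$$

Let $\|\cdot\|_\Lambda$ be the supremum norm on $\Lambda$, and let $e_k:=\|\hat\sigma_k-\sigma\|_\Lambda$. A *gauge* is a positive nonincreasing sequence $r_k\to0$. The default gauge is $r_k=2^{-k/2}\sqrt{\ln(k+2)}$. We consider two state models.

**(A)** The states are i.i.d., $\sup_{\lambda\ge0}\mathbb E\|y(h,\lambda)\|^2<\infty$, and the default gauge is used.

**(B)** The states are stationary and ergodic, $\mathbb E[Y]<\infty$, and $e_k=O(r_k)$ almost surely for the gauge used.

Model (A) is the model of [1]. Finally, define the relaxed value

$$P(\delta):=\max\{f_0(x):x\in\mathcal C,\ d(x)\le\delta\}. \tag{4}$$

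The problem is *calm* if $P(\delta)-P=O(\delta)$ as $\delta\downarrow0$.

The algorithm uses a rule for selecting a point of a nonempty compact set $\mathcal K\subseteq\mathcal X$. Fix a cube containing $\mathcal X$ and bisect it repeatedly, cycling through the coordinates. At each step keep the lower closed half if it meets $\mathcal K$, and the upper closed half otherwise. The boxes shrink to a point of $\mathcal K$, denoted $\operatorname{sel}(\mathcal K)$.

Given a tolerance $\epsilon\ge0$, start from $\lambda(1)=0$ and any $z_0\in\mathcal C$ with $f_0(z_0)>-\infty$. Then apply the following steps.

**(S1) Target Update:** At the end of slot $2^k$, $k\ge1$, compute

$$\delta_k=r_k\Big(1+\max_{1\le j\le k}\frac{\|\hat\sigma_j-\hat\sigma_k\|_\Lambda}{r_j}\Big), \tag{5}$$

$$\mathcal C_k=\{x\in\mathcal C:\hat d_k(x)\le\delta_k\},\qquad P_k=\max_{x\in\mathcal C_k}f_0(x), \tag{6}$$

with $\max\emptyset=-\infty$. If $P_k=-\infty$, keep $z_k=z_{k-1}$. Otherwise set the level

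$$v_k=\begin{cases}\epsilon\lfloor P_k/\epsilon\rfloor,&\epsilon>0,\\[2pt] P_k-r_k\Big(1+\max\limits_{1\le j\le k}\dfrac{[P_j-P_k]^+}{r_j}\Big),&\epsilon=0,\end{cases} \tag{7}$$

and the target

$$z_k=\operatorname{sel}(\mathcal K_k),\qquad \mathcal K_k:=\{x\in\mathcal C_k:f_0(x)\ge v_k\}. \tag{8}$$

**(S2) Primal Iteration:** Set $x(t)=z_k$ for $2^k<t\le2^{k+1}$, and $x(1)=z_0$. Allocate $p(t)=p(h(t),\lambda(t))$, producing $y(t):=f_1(p(t);h(t))$.

**(S3) Dual Iteration:** Update

$$\lambda(t+1)=[\lambda(t)+x(t)-y(t)]^+. \tag{9}$$

The allocation and the dual update are those of ESO. The change is that consumption follows a target rather than maximizing the Lagrangian. The targets are measurable, because the maximum of $f_0$ over the part of $\mathcal C_k$ in a closed box is upper semicontinuous in $(\hat\sigma_k,\delta_k)$.

**Theorem 1:** Consider (S1)–(S3) under (A) or (B). Suppose that either $\epsilon>0$, or $\epsilon=0$ and the problem is calm. Then there is a nonrandom point $x^\infty$ such that $x(t)\to x^\infty$ and $\bar x(t)\to x^\infty$ almost surely, and the following hold.

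(i) **Almost sure feasibility.** We have $x^\infty\in\mathcal X$, $f_2(x^\infty)\ge0$, and

$$x^\infty\le\liminf_{t\to\infty}\frac1t\sum_{u=1}^tf_1(p(u);h(u))\quad\text{a.s.} \tag{10}$$

(ii) **Almost sure global optimality.** We have

$$0\le P-f_0(x^\infty)\le\epsilon. \tag{11}$$

No policy can exceed $P$, even with knowledge of future states. Indeed, $\lambda^T\bar y(t)\le(1/t)\sum_{u\le t}\sigma_{h(u)}(\lambda)\to\sigma(\lambda)$, so any limit satisfying (10) lies in $\mathcal R$. Convex, strictly feasible problems are calm by Proposition 2. Under the hypotheses of [1], Theorem 1 therefore gives a zero gap. Existence of the limit of $\bar x(t)$ is part of the conclusion, whereas we do not claim that $\bar y(t)$ converges.

To state the rate, call $f$ *$H$-weakly concave* if $f(x)-(H/2)\|x\|^2$ is concave. Concave functions have $H=0$, and functions with a Lipschitz gradient qualify for some $H$. Call (1) *regular* if it is calm and the sets

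$$\mathcal N(\delta):=\{x\in\mathcal C:d(x)\le\delta,\ f_0(x)\ge P-\delta\}$$

have diameter $O(\sqrt\delta)$ as $\delta\downarrow0$. The error at time $t$ is

$$\mathcal E(t):=[P-f_0(\bar x(t))]^++\|[\bar x(t)-\bar y(t)]^+\|+\|[-f_2(\bar x(t))]^+\|. \tag{12}$$

**Theorem 2:** Assume (A) and $\mathbb E[Y^2]<\infty$, and take $\epsilon=0$. Let $\mathcal X$ be convex, and let $f_0$ and the components of $f_2$ be finite and $H$-weakly concave on $\mathcal X$.

(i) If the problem is regular, or if it is calm and $H=0$, then

$$\mathcal E(t)=O\Big(\sqrt{\ln\ln t/t}\Big)\quad\text{a.s.} \tag{13}$$

(ii) For Lebesgue almost every $(a,b)\in\mathbb R^n\times[0,\infty)$, the problem with utility $f_0(x)+a^Tx$ and production $f_1+b\mathbf 1$ is regular. Hence (13) holds when the algorithm is applied to that problem.

The order in (13) cannot be improved in general. Take $\mathcal X=[-2,2]$, $f_0(x)=x$, and $f_1=h$ uniform on $\{-1,1\}$. Every policy has $\mathcal E(t)\ge-\bar h(t)$, and the law of the iterated logarithm gives a matching lower bound infinitely often. The same bound holds, up to a constant, after small perturbations.

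*Remark 1:* Step (S1) uses the stored states and solves global optimization problems, at $\lfloor\log_2t\rfloor$ of the first $t$ slots. Some global optimization is unavoidable, since (1) reduces to maximizing $f_0$ over $\mathcal C$ when production is abundant. Our guarantees concern the number of slots, not computation.

*Remark 2:* Stationary irreducible Markov chains on a finite set satisfy (B) with the default gauge, by the law of the iterated logarithm for occupation frequencies. More generally, every stationary ergodic process with $\mathbb E[Y]<\infty$ has $e_k\to0$ almost surely, as shown in the proof of Lemma 3, and so satisfies (B) for some gauge. Section V shows that no single policy serves all these processes.

*Remark 3:* The original recursion does not satisfy Theorem 1. Take $\mathcal X=[0,1]^2$, $f_0(x)=x_1^2+\frac34x_2$, and two allocations producing $(\frac12,0)$ and $(0,\frac12)$. Then $P=3/8$. The Lagrangian maximizers have $x_1\in\{0,1\}$, so they also maximize the Lagrangian of the linear utility $x_1+\frac34x_2$. For small step sizes the ESO averages therefore end up near the solution $(\frac12,0)$ of the linear problem, where $f_0=1/4$.

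### A. Example: Broadcast Channel With Inelastic Traffic

Consider the OFDM downlink of [1, Sec. II-A], with $J$ users, finitely many modulation modes, a peak power limit and an average power budget $p_0>0$. Production consists of the $J$ delivered rates and the negative of the transmitted power, and it is bounded. Take $\mathcal X=[0,c_{\max}]^J\times\{-p_0\}$, and let $f_0$ be a sum of logistic functions of the rates.

Suppose every user can be given a positive mean rate. Mixing such allocations with silence shows that the zero rate vector is strictly feasible. By Proposition 2 and Theorem 1, the algorithm with $\epsilon=0$ almost surely reaches a global maximizer under every such i.i.d. fading law.

Now require each rate to lie in $\{0\}\cup[c_{\min},c_{\max}]$. The constraint set is disconnected, and its best component may only touch $\mathcal R$. Theorem 1 still gives exact feasibility and a gap of at most any chosen $\epsilon>0$.

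## III. Convergence of Targets and Almost Sure Feasibility

The argument has two parts. The targets converge on every realization for which $e_k=O(r_k)$, and the dual iteration then delivers their limit. The required bound on $e_k$ is a hypothesis in (B). In (A) it is given by the following lemma.

**Lemma 1:** Under (A), $e_k=O(r_k)$ almost surely.

*Proof:* See the Appendix. ■

The selection rule is not continuous, but it is stable under approximation from outside.

**Lemma 2:** Let $\mathcal K$ and $\mathcal K_k$ be nonempty compact subsets of $\mathcal X$, with $\mathcal K\subseteq\mathcal K_k$ for large $k$. Suppose that all cluster points of all sequences $x_k\in\mathcal K_k$ lie in $\mathcal K$. Then $\operatorname{sel}(\mathcal K_k)\to\operatorname{sel}(\mathcal K)$.

*Proof:* A closed box that meets $\mathcal K$ meets $\mathcal K_k$ for large $k$. A closed box that misses $\mathcal K$ misses $\mathcal K_k$ for large $k$, by compactness. The first $j$ bisections involve finitely many boxes, so they eventually have the same outcomes for $\mathcal K_k$ and $\mathcal K$. The diameter of the $j$th box tends to zero. ■

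The sets of empirical maximizers need not contain the true maximizers, so Lemma 2 does not apply to them. The tolerances in (5) and (7) restore this containment without knowledge of any constant of the problem.

**Proposition 1:** Assume the hypotheses of Theorem 1. Let $v=\epsilon\lfloor P/\epsilon\rfloor$ if $\epsilon>0$ and $v=P$ if $\epsilon=0$, and put

$$\mathcal K:=\{x\in\mathcal C\cap\mathcal R:f_0(x)\ge v\}.$$

On every realization with $e_k=O(r_k)$, we have $z_k\to\operatorname{sel}(\mathcal K)$ and $d(z_k)=O(r_k)$. If $\epsilon=0$, we also have $[P-f_0(z_k)]^+=O(r_k)$.

*Proof:* Let $A:=\sup_je_j/r_j<\infty$. Since $r_k\le r_j$ for $j\le k$, the maximum in (5) is at most $2A$. For fixed $j$, its $j$th term tends to $e_j/r_j$, so the lower limit of the maximum is at least $A$. Thus, for large $k$,

$$e_k\le Ar_k\le\delta_k\le(1+2A)r_k.$$

By (2) and (3), $|\hat d_k-d|\le e_k$. Hence, for large $k$,

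$$\mathcal C\cap\mathcal R\subseteq\mathcal C_k\subseteq\{x\in\mathcal C:d(x)\le2\delta_k\},\qquad P\le P_k\le P(2\delta_k). \tag{14}$$

This gives $d(z_k)=O(r_k)$. As $\delta\downarrow0$, maximizers in (4) cluster in $\mathcal C\cap\mathcal R$. Upper semicontinuity then gives $P(\delta)\to P$, and so $P_k\to P$.

We claim that $v_k\to v$ and that $v_k\le v$ for large $k$. If $\epsilon>0$, then $v_k=v$ eventually, because $P_k\ge P$ and the floor function is right continuous.

If $\epsilon=0$, calmness and (14) show that $\kappa:=\sup_j[P_j-P]^+/r_j$ is finite. Once $P_k\ge P$, the maximum in (7) is at most $\kappa$. Its lower limit is at least $\kappa$, because $P_k\to P$. Therefore $(P_k-v_k)/r_k\to1+\kappa$, and for large $k$,

$$P-(2+\kappa)r_k\le v_k\le P_k-\kappa r_k\le P.$$

This proves the claim and the bound on $P-f_0(z_k)$.

The claim and (14) imply $\mathcal K\subseteq\mathcal K_k$ for large $k$. Any cluster point $x$ of points of $\mathcal K_k$ belongs to $\mathcal C$ and has $d(x)=0$. It also has $f_0(x)\ge v$, by upper semicontinuity. Lemma 2 completes the proof. ■

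### A. Feasibility

Since projection can only increase the multipliers, (9) implies

$$\bar x(t)-\bar y(t)\le\lambda(t+1)/t. \tag{15}$$

It remains to show that the multipliers grow sublinearly. There is no strictly feasible point to provide a negative drift, and the targets may lie outside $\mathcal R$ at all times. We compensate by subtracting their accumulated distance to $\mathcal R$.

**Lemma 3:** Under (A) or (B), if $d(x(t))\to0$ almost surely, then $\lambda(t)/t\to0$ almost surely.

*Proof:* Consider first (A). Choose $S>0$ such that $\|x\|\le S$ on $\mathcal X$ and $\mathbb E\|y(h,\lambda)\|^2\le S^2$ for all $\lambda\ge0$. Let $\mathcal F_t$ be generated by $h(1),\dots,h(t)$. Let $\tilde x(t)$ be the projection of $x(t)$ on $\mathcal R$, and put $\xi(t):=\tilde x(t)-y(t)$.

Since $\mathbb E[y(h,0)]\in\mathcal R$, we have $d(x(t))\le2S$ and $\|\tilde x(t)\|\le3S$. Both $\tilde x(t)$ and $\lambda(t)$ are $\mathcal F_{t-1}$-measurable. Hence

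$$\begin{aligned}\mathbb E[\|\xi(t)\|^2\mid\mathcal F_{t-1}]&\le16S^2,\\ \mathbb E[\lambda(t)^T\xi(t)\mid\mathcal F_{t-1}]&=\lambda(t)^T\tilde x(t)-\sigma(\lambda(t))\le0.\end{aligned} \tag{16}$$

Define

$$D(t):=\sum_{u=1}^td(x(u)),\qquad W(t):=[\|\lambda(t+1)\|-D(t)]^+,$$

so that $W(0)=0$. Let $\mu(t)$ be the nonnegative multiple of $\lambda(t)$ with norm $W(t-1)$. Then $\|\lambda(t)-\mu(t)\|\le D(t-1)$, and (9) gives $\|\lambda(t+1)\|\le\|\mu(t)+\xi(t)\|+D(t)$. Consequently,

$$W(t)^2\le W(t-1)^2+2\mu(t)^T\xi(t)+\|\xi(t)\|^2. \tag{17}$$

By (16), $W(t)^2+16S^2(2^k-t)$ is a nonnegative supermartingale for $0\le t\le2^k$. The maximal inequality yields

$$\Pr\Big[\max_{t\le2^k}W(t)^2\ge k^22^k\Big]\le16S^2/k^2.$$

By the Borel–Cantelli lemma, $W(t)=o(t)$ almost surely. Since $D(t)=o(t)$, the claim follows.

Consider now (B), and put $G(u):=Y(h(u))+\max_{\mathcal X}\|x\|$. Birkhoff's theorem gives $\bar G(t)\to g<\infty$ almost surely. It also gives convergence of $(1/t)\sum_{u\le t}\sigma_{h(u)}$ to $\sigma$ on a countable dense subset of $\Lambda$. These averages are $\bar G(t)$-Lipschitz, so the convergence is uniform on $\Lambda$. Fix a realization with these properties and with $d(x(t))\to0$.

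Fix an integer $M$, and split $\{1,\dots,T\}$ into $M$ consecutive blocks of length at most $\lceil T/M\rceil$. A block $I=\{s,\dots,t\}$ has $G_I:=\sum_{u\in I}G(u)\le gT/M+o(T)$, and $\|\lambda(u)-\lambda(s)\|\le G_I$ for $u\in I$. The function $\lambda\mapsto\lambda^Tx(u)-\sigma_{h(u)}(\lambda)$ is $G(u)$-Lipschitz, and at $\lambda(u)$ it equals $\lambda(u)^T(x(u)-y(u))$. Squaring (9) and summing over the block gives

$$\|\lambda(t+1)\|^2-\|\lambda(s)\|^2\le2\sum_{u\in I}\big[\lambda(s)^Tx(u)-\sigma_{h(u)}(\lambda(s))\big]+3G_I^2.$$

By (2) and homogeneity, the sum on the right is at most

$$\|\lambda(s)\|\Big(\sum_{u\in I}d(x(u))+\Big\|\sum_{u\in I}(\sigma_{h(u)}-\sigma)\Big\|_\Lambda\Big)=O(T)\,o(T).$$

Adding the blocks gives $\limsup_T\|\lambda(T+1)\|^2/T^2\le3g^2/M$. Let $M\to\infty$. ■

*Proof (Convergence and Result (i) of Theorem 1):* By Lemma 1 or by (B), Proposition 1 applies almost surely. Thus $x(t)$, and with it $\bar x(t)$, converges to the nonrandom point $x^\infty:=\operatorname{sel}(\mathcal K)\in\mathcal C\cap\mathcal R$. In particular $d(x(t))\to0$. Lemma 3 and (15) give (10). ■

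## IV. Optimality

The level in (7) was chosen so that optimality follows from the identification of the limit.

*Proof (Result (ii) of Theorem 1):* Since $x^\infty\in\mathcal K$, we have $P\ge f_0(x^\infty)\ge v\ge P-\epsilon$. ■

The next proposition shows that the case $\epsilon=0$ covers the problems of [1]. It also covers every Lipschitz utility under their constraints.

**Proposition 2:** Suppose that $\mathcal C$ is convex, and that some $x_0\in\mathcal C$ has $f_0(x_0)>-\infty$ and $x_0+c\mathbf 1\in\mathcal R$ with $c>0$. If $f_0$ is concave or Lipschitz on $\mathcal C$, the problem is calm.

*Proof:* Let $x$ attain $P(\delta)$. Then $x-\delta\mathbf 1\in\mathcal R$. With $\alpha=\delta/(c+\delta)$, the point

$$x':=(1-\alpha)x+\alpha x_0=(1-\alpha)(x-\delta\mathbf 1)+\alpha(x_0+c\mathbf 1)$$

lies in $\mathcal C\cap\mathcal R$, so $f_0(x')\le P$. If $f_0$ is concave, this gives $P(\delta)-P\le(\delta/c)(P-f_0(x_0))$. If $f_0$ is $L$-Lipschitz, it gives $P(\delta)-P\le(\delta/c)L\operatorname{diam}\mathcal C$. ■

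### A. Almost Sure Rate

Two further facts are needed for Theorem 2. The first sharpens the bound on $W(t)$. Its proof uses the self-normalization method of [20].

**Lemma 4:** Under (A) with $\mathbb E[Y^2]<\infty$, we have $W(t)=O(\sqrt{t\ln\ln t})$ almost surely.

*Proof:* Enlarge $S$ so that $\mathbb E[Y^2]\le S^2$. Since $\|\xi(t)\|\le3S+Y(h(t))$, the strong law gives, almost surely,

$$\sum_{t\le T}\|\xi(t)\|^2\le18S^2T\quad\text{for all large }T. \tag{18}$$

For $k\ge2$, set $T=2^k$, $B=40S\sqrt{T\ln k}$ and $\alpha=\sqrt{\ln k/T}/S$. Let $\tau$ be the first time at which $W(t)>B$, and put

$$\zeta(t):=\mathbb I(t\le\tau)\,\mu(t)^T\xi(t)/B.$$

Then $|\zeta(t)|\le\|\xi(t)\|$, and $\mathbb E[\zeta(t)\mid\mathcal F_{t-1}]\le0$ by (16).

We have $e^{s-s^2/2}\le1+s+s^2/2$ for all real $s$, because the derivative of $\ln(1+s+s^2/2)-s+s^2/2$ has the sign of $s$. Together with (16), this yields

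$$\mathbb E\exp\Big(\sum_{t\le T}\big[\alpha\zeta(t)-\alpha^2\zeta(t)^2/2\big]\Big)\le\exp(8\alpha^2S^2T).$$

The sum in the exponent therefore exceeds $8\alpha^2S^2T+2\ln k$ with probability at most $k^{-2}$. By the Borel–Cantelli lemma and (18), almost surely for large $k$,

$$\sum_{t\le T}\zeta(t)\le17\alpha S^2T+\frac{2\ln k}{\alpha}=19S\sqrt{T\ln k}.$$

If $\tau\le T$, summing (17) up to $\tau$ would give $B^2<0.95B^2+18S^2T$, which is false. Hence $\max_{t\le2^k}W(t)\le40S\sqrt{2^k\ln k}$ for large $k$. ■

The second fact concerns the optimal value as a function of the perturbation. This function is convex in $a$ and monotone in $b$, whatever the shape of the problem.

**Lemma 5:** Let $w(s,b)$ be a locally bounded Borel function on $\mathbb R\times(0,\infty)$, convex in $s$ and nondecreasing in $b$. At almost every $(s,b)$, as $\ell\downarrow0$,

$$\Gamma(\ell):=w(s+\ell,b+\ell^2)+w(s-\ell,b+\ell^2)-2w(s,b)=O(\ell^2).$$

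*Proof:* The distributions $\partial_s^2w$ and $\partial_bw$ are nonnegative Radon measures. By Fubini's theorem, each is the integral of the corresponding one-dimensional Stieltjes measures. Let $\nu$ be their sum.

The rectangle $Q_\ell:=[s-2\ell,s+2\ell]\times[b-4\ell^2,b+4\ell^2]$ has area $32\ell^3$. It is a ball for the metric $\max(|s-s'|,|b-b'|^{1/2})$. Let $O$ be a relatively compact open subset of the domain. By the Vitali covering lemma with fivefold enlargements, the points of $O$ at which $\limsup_{\ell\downarrow0}\nu(Q_\ell)/\ell^3>K$ have outer measure at most $32\cdot125\,\nu(O)/K$. Hence $\nu(Q_\ell)=O(\ell^3)$ almost everywhere.

For $q\in[\ell,2\ell]$ and $\beta\in[b-\ell^2,b]$, convexity and monotonicity give

$$\begin{aligned}0\le\Gamma(\ell)\le{}&\sum_\pm\big[w(s\pm q,b+\ell^2)-w(s\pm q,b-\ell^2)\big]\\&+\big[w(s+q,\beta)+w(s-q,\beta)-2w(s,\beta)\big].\end{aligned}$$

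The average of the first line over $q$ is at most $(\partial_bw)(Q_\ell)/\ell$. The second line is at most $2\ell$ times the mass that $\partial_s^2w(\cdot,\beta)$ assigns to $[s-2\ell,s+2\ell]$. Its average over $\beta$ is thus at most $2(\partial_s^2w)(Q_\ell)/\ell$. Altogether, $\Gamma(\ell)\le2\nu(Q_\ell)/\ell=O(\ell^2)$. ■

*Proof (Result (i) of Theorem 2):* Write $r(t):=\sqrt{\ln\ln t/t}$. By Lemma 1 and Proposition 1, $d(x(t))$ and $[P-f_0(x(t))]^+$ are almost surely $O(r(t))$, and so are their time averages. Using (15) and Lemma 4,

$$\|[\bar x(t)-\bar y(t)]^+\|\le\frac{W(t)+D(t)}{t}=O(r(t)).$$

For any $H$-weakly concave $f$, Jensen's inequality gives

$$\begin{aligned}f(\bar x(t))&\ge\frac1t\sum_{u\le t}f(x(u))-\frac H{2t}\sum_{u\le t}\|x(u)-\bar x(t)\|^2\\&\ge\frac1t\sum_{u\le t}f(x(u))-\frac H{2t}\sum_{u\le t}\|x(u)-x^\infty\|^2.\end{aligned} \tag{19}$$

The last term vanishes if $H=0$. If the problem is regular, $x(u)$ and $x^\infty$ both lie in $\mathcal N(\delta)$ for some $\delta=O(r(u))$. Then $\|x(u)-x^\infty\|^2=O(r(u))$, and the last term is $O(r(t))$. Apply (19) to $f_0$ and to the components of $f_2$, recalling that $f_2(x(u))\ge0$. This proves (13). ■

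*Proof (Result (ii) of Theorem 2):* The perturbed problem has value

$$V(a,b):=\max\{f_0(x)+a^Tx:x\in\mathcal C\cap(\mathcal R+b\mathbf 1)\}.$$

For $b\ge0$, this function is locally bounded, upper semicontinuous, convex in $a$ and nondecreasing in $b$. Let $u_i$ be the $i$th unit vector, and put

$$\Gamma_i(\ell):=V(a+\ell u_i,b+\ell^2)+V(a-\ell u_i,b+\ell^2)-2V(a,b).$$

Each $\Gamma_i$ is nondecreasing in $\ell$. The property $\Gamma_i(\ell)=O(\ell^2)$ can thus be tested along $\ell=2^{-j}$, and it defines a Borel set. By Lemma 5 and Fubini's theorem, it holds for all $i$ at almost every $(a,b)$. Fix such a point, and let $P(\cdot)$ and $\mathcal N(\cdot)$ refer to the perturbed problem.

Any point within distance $\ell^2$ of $\mathcal R+b\mathbf 1$ belongs to $\mathcal R+(b+\ell^2)\mathbf 1$. By convexity in $a$,

$$P(\ell^2)-P\le V(a,b+\ell^2)-V(a,b)\le\Gamma_1(\ell)/2,$$

so the problem is calm. For $x,x'\in\mathcal N(\ell^2)$ we have

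$$\begin{aligned}V(a+\ell u_i,b+\ell^2)&\ge V(a,b)-\ell^2+\ell x_i,\\ V(a-\ell u_i,b+\ell^2)&\ge V(a,b)-\ell^2-\ell x_i'.\end{aligned}$$

Adding these gives $\ell(x_i-x_i')\le\Gamma_i(\ell)+2\ell^2=O(\ell^2)$. Thus $\operatorname{diam}\mathcal N(\ell^2)=O(\ell)$, and the problem is regular. The perturbation preserves the other hypotheses of Result (i). ■

## V. Limits of Almost Sure Guarantees

Three restrictions remain in our results: a rate for the law of large numbers, calmness when $\epsilon=0$, and the exceptional set in Theorem 2. None can simply be deleted.

A *causal policy* selects $x(t)\in\mathcal X$ and $p(t)$ from $h(1),\dots,h(t)$ and an independent random seed. It may depend on the functions and sets in (1), but not on the distribution of the state.

**Theorem 3:** Let the states be i.i.d.

(i) There is a problem that is feasible for every law with $\mathbb E|h|\le1$, and has integrable production, for which no causal policy makes $\bar x(t)$ converge almost surely to a feasible point under all these laws.

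(ii) There is a problem with a linear utility that is feasible for every law on $\{0,1\}$, for which no causal policy makes $\bar x(t)$ converge almost surely to an optimal point under all these laws.

(iii) There is a problem with convex $\mathcal X$ and a Lipschitz, weakly concave utility that is strictly feasible for every law on $\{0,1\}$ and has the following property. For every causal policy and every positive $\rho(t)\to0$, there is a law under which $\limsup_t\mathcal E(t)/\rho(t)=\infty$ with positive probability.

In each example there is a single allocation and no constraint $f_2$. We write $\theta=\mathbb E[h]$.

*Proof (Result (i)):* Take $\mathcal X=\{(1,0),(0,1)\}$, $f_0=0$ and $f_1=(1+h,1-h)$. For $|\theta|\le1$, the first point is feasible exactly when $\theta\ge0$, and the second exactly when $\theta\le0$. Suppose that a policy succeeds under all laws with $\mathbb E|h|\le1$.

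We construct laws $m_j$ with means $\theta_j=(-1/4)^j$, starting from the point mass at $\theta_1$. Let $g_j$ be the only feasible point under $m_j$. Given $m_j$, choose $t_j>t_{j-1}$, with $t_0=0$, so that under $m_j$,

$$\Pr\big[\|\bar x(t_j)-g_j\|>1/4\big]\le2^{-j}.$$

Put $\beta_j=2^{-j}/t_j$. Let $m_{j+1}$ be the mixture of $m_j$, with weight $1-\beta_j$, and a point mass at $a_j$, with weight $\beta_j$. Choose $a_j$ to make the mean $\theta_{j+1}$. Then $\beta_j|a_j|\le|\theta_j|+|\theta_{j+1}|$, so every $m_j$ has $\mathbb E|h|\le2/3$.

The laws converge in total variation to a law $m$, which has $\mathbb E|h|\le2/3$ by Fatou's lemma. The laws of the first $t_j$ states under $m$ and $m_j$ differ in total variation by at most $t_j\sum_{i\ge j}\beta_i\le2^{1-j}$. By the Borel–Cantelli lemma, under $m$ we almost surely have $\|\bar x(t_j)-g_j\|\le1/4$ for all large $j$. Since $g_j$ alternates between the two points, $\bar x(t)$ diverges, a contradiction. ■

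*Proof (Result (ii)):* Let $\mathcal X$ consist of the points $(s,-s,c,w)$ with $s\in[0,1]$ and $c\in\{0,1\}$ that satisfy one of two conditions. Either $w=0$, or $s$ is rational with reduced denominator $q$, $c\equiv q\pmod2$ and $w=1/q$. This set is compact, because only finitely many of its points have $w$ above any positive level.

Take $f_0=w$ and $f_1=(h,-h,1,1)$. The feasible points are those with $s=\theta$. For rational $\theta$ the optimal point is unique, and its third coordinate is the parity of the denominator of $\theta$.

If a policy succeeded for every $\theta$, the polynomials $\theta\mapsto\mathbb E_\theta[\bar x_3(t)]$ would converge pointwise on $[0,1]$. By Baire's theorem, their limit would have a point of continuity. But the limit equals 0 on a dense set and 1 on another dense set. ■

*Proof (Result (iii)):* Let $\phi$ be the Cantor function. Define $g(s)=(s-\alpha)(\beta-s)$ on each interval $(\alpha,\beta)$ removed from $[0,1]$ in the construction of the Cantor set, and $g=0$ on the Cantor set. Put $F(s):=\int_0^s\phi+g(s)$, and take

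$$\mathcal X=[-1,1]\times[0,1],\qquad f_0(x)=x_1x_2-F(x_2),\qquad f_1=(h,2).$$

The function $s^2+g(s)$ is the supremum of $s^2$ and the lines extending its chords over the removed intervals, so it is convex. Hence $f_0$ is weakly concave. It is also Lipschitz, and $(-1,0)$ is strictly feasible.

The optimal value is $P_\theta=\max_s[\theta s-F(s)]$. The function $\theta s-\int_0^s\phi$ is maximized exactly where $\phi(s)=\theta$, and this set meets the Cantor set. Therefore the jointly continuous loss

$$L_\theta(s):=P_\theta-\theta s+F(s)$$

satisfies $L_\theta\ge g$ and vanishes only where $\phi(s)=\theta$. Since $0\le\bar x_2(t)\le1$, we also have

$$L_\theta(\bar x_2(t))\le\mathcal E(t)+|\bar h(t)-\theta|.$$

Suppose that a policy has $\mathcal E(t)=O(\rho(t))$ almost surely for every $\theta$. We may assume $\rho(t)\ge t^{-1/3}$, so that $L_\theta(\bar x_2(t))=O(\rho(t))$ almost surely. The sets

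$$\Theta_N:=\Big\{\theta:\Pr{}_\theta\big[L_\theta(\bar x_2(t))\le N\rho(t)\text{ for all }t\ge N\big]\ge0.9\Big\} \tag{20}$$

then cover $[0,1]$. They are closed. Indeed, with $t$ restricted to a finite range, the probability is a finite sum over state sequences, and it is upper semicontinuous in $\theta$ by Fatou's lemma applied to the seed. The probability in (20) is the infimum of these functions.

By Baire's theorem, some $\Theta_N$ contains an open interval. This interval contains a dyadic rational $\theta_0$, which is the value of $\phi$ on a removed interval. Let $c$ be the midpoint of that removed interval. Choose $T\ge N$ such that

$$N\rho(t)<\min_{|s-c|\le1/T}g(s)\quad\text{for all }t\ge T.$$

On the event in (20), $|\bar x_2(t)-c|>1/T$ for all $t\ge T$. The average moves by less than $1/T$ per slot, so it remains on one side of $c$. Its cluster points satisfy $\phi(s)=\theta$. The side is therefore the right one if $\theta>\theta_0$ and the left one if $\theta<\theta_0$.

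Thus $\Pr_\theta[\bar x_2(T)>c]$ is at least $0.9$ just above $\theta_0$ and at most $0.1$ just below it. This is impossible for a polynomial in $\theta$. ■

## VI. Conclusion

The almost sure guarantees of ergodic stochastic optimization do not require convexity in the ergodic limit. Under the state model of [1], replacing the Lagrangian choice of consumption by a convergent sequence of targets gives exact feasibility and any positive global optimality gap, with no constraint qualification. Calmness gives a zero gap. With square integrable production, almost every perturbation of a weakly concave problem on a convex set converges at the order of the iterated logarithm, although no almost sure rate holds for all such problems.

The price is the global optimization in the target update. Identifying nonconvex problems for which this step is efficient, and does not require storing the states, is left for further work.

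## Appendix
## Convergence of Empirical Support Functions

We use two published results for i.i.d. samples.

The first is the bracketing inequality [21, Theorem 2.14.2]. Let a class $\mathcal G$ of measurable functions have a square integrable envelope $\Phi$. Let $N_{[\,]}(s)$ be the number of brackets of $L^2$ size $s$ needed to cover it. For a universal constant $K$,

$$\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{u=1}^N\big(f(h(u))-\mathbb Ef\big)\Big|\le K\sqrt N\int_0^{\|\Phi\|_{L^2}}\sqrt{1+\ln N_{[\,]}(s)}\,ds. \tag{21}$$

The second is the bounded law of the iterated logarithm [22, Theorem 8.6]. Let $Z_N$ be the partial sums of i.i.d. centered random elements of a separable Banach space, with square integrable norm. If $\|Z_N\|/\sqrt{N\ln\ln N}$ is bounded in probability, then it is bounded almost surely.

*Proof (Lemma 1):* Let $\mathbb E\|y(h,\lambda)\|^2\le S^2$ for all $\lambda\ge0$. Divide $[0,1]^n\supseteq\Lambda$ into $m^n$ cubes of side $1/m$. For one such cube $Q$, let $Y_Q(h)$ be the largest value of $\|y(h,\nu)\|$ over its vertices $\nu$. Then $\mathbb E[Y_Q^2]\le2^nS^2$.

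Fix a vertex $\nu_0$. The vector $y(h,\nu)$ is a subgradient of the convex function $\sigma_h$ at $\nu$. Hence, for $\lambda\in Q$,

$$\sigma_h(\nu_0)-\frac{\sqrt n}{m}Y_Q(h)\le\sigma_h(\lambda)\le\max_\nu\sigma_h(\nu)\le\sigma_h(\nu_0)+\frac{\sqrt n}{m}Y_Q(h).$$

Taking $m=1$ and $\nu_0=0$ gives a square integrable envelope for the class $\{h\mapsto\sigma_h(\lambda):\lambda\in\Lambda\}$. For general $m$, the class is covered by $m^n$ brackets of size $O(1/m)$. The integral in (21) is therefore finite.

The functions $\sigma_{h(u)}-\sigma$ are i.i.d. centered elements of $C(\Lambda)$ with square integrable norm. By (21), their partial sums satisfy $\mathbb E\|Z_N\|_\Lambda=O(\sqrt N)$. The second result gives $\|Z_N\|_\Lambda=O(\sqrt{N\ln\ln N})$ almost surely. Taking $N=2^k$ yields $e_k=O(r_k)$. ■
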